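# A Short Proof of Identifiability for Pairs of Boolean Threshold Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Melkman, Cheng, Ching, and Akutsu determined when a probabilistic Boolean network can be identified under the full information model if each node carries an admissible pair of threshold functions with unit coefficients. The only obstruction is that two literals cannot be told apart from their OR and their AND. The original proof has fourteen cases. This paper proves the same theorem, for arbitrary thresholds and numbers of inputs, by one extremal choice followed by a three-row truth table. A related short argument recovers three of their results for the partial information model.**

***Index Terms*—Identifiability, minimal true sets, probabilistic Boolean networks (PBNs), threshold functions.**

## I. INTRODUCTION

The wiring of a genetic or neural network usually has to be inferred from its observed behavior, so it matters whether that behavior determines the wiring at all. The question can be made precise for Kauffman's *Boolean networks* [1], where every node is updated by a Boolean function. It can also be posed for *probabilistic Boolean networks* (PBNs) [2], where the updating function is drawn at random from a set attached to the node.

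Cheng *et al.* [3] formulated two versions of the question for PBNs, the partial information model (PIM) and the full information model (FIM), and treated pairs of AND/OR functions. Melkman *et al.* [4] went on to threshold functions with unit coefficients. Under the PIM they gave sufficient conditions for identifiability when all functions have equally many inputs. Under the FIM they obtained a complete characterization for admissible pairs, with no restriction on thresholds or numbers of inputs [4, Th. 24]. We regard this characterization as the main theorem of [4]. Its proof compares four thresholds and four sets of literals in fourteen labeled cases, several of which split further, and we know of no shorter proof in the literature. Later work of Akutsu and Melkman [5] reaches wider classes in a different model, which also uses the frequencies of outcomes.

In this paper, we give a short proof of the characterization (Theorem 8). Two pairs produce the same samples exactly when $f_1+f_2=g_1+g_2$. Among these four functions we choose one with the least threshold and, subject to that, the most inputs. This choice forces the least threshold to be 1, after which three evaluations determine the other thresholds. Independently, we derive the PIM results [4, Ths. 17, 20, and 21] from a single statement (Theorem 5).

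No earlier result is used without proof, but some ideas are borrowed. The criterion in Proposition 4 comes from [3] and [4]. The device of switching on just enough literals of one function, including literals that its competitors lack, is used throughout [4]. Describing monotone functions by their minimal true sets is standard [6]. The simplification comes from combining the sum identity with the extremal choice.

## II. THRESHOLD FUNCTIONS WITH UNIT COEFFICIENTS

We work with Boolean variables $x_1,\dots,x_n$, literals $x_i$ and $\overline{x_i}$, and assignments $\mathbf a\in\{0,1\}^n$.

*Definition 1:* Let $A$ be a set of literals containing no complementary pair, and let $t$ be an integer with $1\le t\le |A|$. The *threshold function* $f$ written $\sum_{\ell\in A}\ell\ge t$ equals 1 exactly when at least $t$ literals of $A$ are true. We put $LIT(f)=A$ and $\theta(f)=t$.

All functions below are of this kind. Constant functions may be added at no cost (Remark 10). Observe that

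$$\ell\in LIT(f)\iff\text{switching }\ell\text{ from 0 to 1 raises }f\text{ at some assignment.}\tag{1}$$

For the forward direction, make exactly $\theta(f)-1$ of the other literals of $f$ true. The reverse direction is immediate. In particular, the function $f$ determines $LIT(f)$, and hence also $\theta(f)$.

## III. PROBABILISTIC BOOLEAN THRESHOLD NETWORKS

The nodes of a PBN draw their functions independently, so identification can be studied one node at a time. We adopt the terminology of [4].

*Definition 2:* A *probabilistic Boolean threshold network* (PBTN) is a nonempty set $F$ of threshold functions. Write

$$F(\mathbf a)=\{f(\mathbf a):f\in F\},\qquad LIT(F)=\bigcup_{f\in F}LIT(f).$$

We call $F$ *admissible* if $LIT(F)$ contains no complementary pair.

A *sample* is a pair $(\mathbf a,v)$ with $v\in\{0,1\}$, and $F$ can generate it if $v\in F(\mathbf a)$. The selection probabilities play no role.

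## IV. TWO MODELS OF IDENTIFICATION

*Definition 3:* A PBTN $F$ is *consistent* with a set $S$ of samples if it can generate each of them. It *matches* $S$ if $F(\mathbf a)=\{v:(\mathbf a,v)\in S\}$ for each $\mathbf a$ occurring in $S$. A class $\mathcal C$ is *PIM-identifiable* (resp., *FIM-identifiable*) if for each $F\in\mathcal C$ there is an $S$ such that $F$ is the only member of $\mathcal C$ that is consistent with (resp., matches) $S$.

Matching combines the two FIM requirements of [4, Def. 7], consistency and completeness of the outcomes. As in the proof of [4, Th. 9], a competitor is excluded when it fails either one.

*Proposition 4:* A class is PIM-identifiable (resp., FIM-identifiable) if and only if for all distinct members $F,G$ there is an $\mathbf a$ with $F(\mathbf a)\not\subseteq G(\mathbf a)$ (resp., $F(\mathbf a)\ne G(\mathbf a)$).

*Proof:* If the condition holds, the set of all samples that $F$ can generate singles out $F$. If it fails for $F$ and $G$, then $G$ is consistent with (resp., matches) every set that $F$ is consistent with (resp., matches). ∎

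## V. FUNCTIONS WITH EQUALLY MANY INPUTS UNDER PIM

The proofs of Theorems 5 and 8 are in the Appendix. Section VI does not depend on the present section.

*Theorem 5:* Let $F$ and $G$ be admissible PBTNs whose functions all have exactly $K$ literals. Let $f\in F-G$ have threshold $t$, and let $r$ be the number of functions in $G$ with threshold $t$. Then $F(\mathbf a)\not\subseteq G(\mathbf a)$ for some $\mathbf a$, provided that either

(a) $t\le\theta(g)$ for all $g\in G$, and $\min\{r,K\}\le t$; or

(b) $t\ge\theta(g)$ for all $g\in G$, and $\min\{r,K\}\le K+1-t$.

By Proposition 4, no member of a PIM-identifiable class contains another. The three parts of the following converse are Theorems 17, 20, and 21 of [4].

*Corollary 6:* Let $\mathcal C$ be a class of admissible PBTNs, none containing another, whose functions all have exactly $K$ literals. Each of the following conditions makes $\mathcal C$ PIM-identifiable.

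1) There are $\theta_1<\theta_2$ such that every member has at most two functions, with thresholds in $\{\theta_1,\theta_2\}$.
2) There are $\theta_1<\theta_2$ such that every member has one function of threshold $\theta_1$ and one of threshold $\theta_2$, all its other thresholds lying strictly between. Distinct members differ in at least one of these two functions.
3) There is an $m$ such that every member has at most $m$ functions, and these share a threshold $\theta$ with $\theta\ge\min\{m,K\}$ or $\theta\le\max\{1,K+1-m\}$. The value of $\theta$ may depend on the member.

*Proof:* Given distinct $F,G\in\mathcal C$, it suffices to find $f\in F-G$ satisfying (a) or (b).

1) Take any $f\in F-G$. If $t=\theta_1$, then (a) holds unless $r=2$ and $t=1$, in which case (b) holds. If $t=\theta_2$, then (b) holds unless $r=2$ and $t=K$, in which case (a) holds.
2) Take $f\in F-G$ of threshold $\theta_1$ or $\theta_2$. Then $r=1$, so (a) or (b) holds.
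3) Take any $f\in F-G$. If $F$ and $G$ have different thresholds, then $r=0$. Otherwise $r\le m$, and the hypothesis says that $t$ or $K+1-t$ is at least $\min\{m,K\}$. Either way, (a) or (b) holds. ∎

## VI. PAIRS OF THRESHOLD FUNCTIONS UNDER FIM

From now on, thresholds and numbers of inputs are arbitrary. Call two PBTNs *twins* if, in some order, they are

$$\{\ell_1\ge1,\ \ \ell_2\ge1\}\qquad\text{and}\qquad\{\ell_1+\ell_2\ge1,\ \ \ell_1+\ell_2\ge2\}$$

for literals $\ell_1,\ell_2$ of different variables.

*Lemma 7 (Necessary Condition):* An FIM-identifiable class contains no twins.

*Proof:* The two functions of the second PBTN are $\max\{\ell_1,\ell_2\}$ and $\min\{\ell_1,\ell_2\}$. Twins therefore have the same set of values at every assignment, and Proposition 4 applies. ∎

The main theorem, first proved in [4, Th. 24], says that nothing else can go wrong.

***Theorem 8:*** *A class of admissible PBTNs, each made up of one or two threshold functions with unit coefficients, is FIM-identifiable if and only if it contains no twins.*

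Admissibility is needed for both of the PBTNs being compared.

*Example 9:* Let $F=\{x_1\ge1,\ x_2\ge1\}$ and $G=\{x_1+x_2+x_3\ge2,\ x_1+x_2+\overline{x_3}\ge2\}$. Both give $\{0\}$, $\{0,1\}$, or $\{1\}$ according as $x_1+x_2$ is 0, 1, or 2. They are not twins, and only $G$ is inadmissible.

## VII. CONCLUSION

We have reduced the characterization of FIM-identifiable classes of pairs to solving $f_1+f_2=g_1+g_2$, and solved that equation by an extremal argument. Unit coefficients are essential to the argument, which uses the fact that every $\theta(f)$-element subset of $LIT(f)$ is a minimal true set. The restriction to pairs is also used, since for three or more functions the set of values no longer determines their sum.

## APPENDIX

### Notation

When all literals are positive, we identify an assignment with the set $X$ of variables that it makes true. Then $f(X)=1$ exactly when $|X\cap LIT(f)|\ge\theta(f)$. Thus $f$ is monotone, and its *minimal true sets* are the $\theta(f)$-element subsets of $LIT(f)$. Sums of functions are taken in the integers.

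### Proof of Theorem 5

*Proof:* Assume (a). For each of the $r$ functions $g\in G$ with threshold $t$, the sets $LIT(f)$ and $LIT(g)$ are distinct and of equal size, so we can pick a literal in $LIT(f)-LIT(g)$. At most $\min\{r,K\}\le t$ literals are picked, so they lie in a $t$-element set $Y\subseteq LIT(f)$.

Let $\mathbf a$ make the literals of $Y$ true and those of $LIT(G)-Y$ false. This is possible because the two sets are disjoint and neither contains a complementary pair. Then $f(\mathbf a)=1$. Every $g\in G$ has at most $t$ true literals, and at most $t-1$ if $\theta(g)=t$. Hence $G(\mathbf a)=\{0\}$.

Negating a function complements its literals and replaces its threshold $\theta$ by $K+1-\theta$. Negating all functions therefore reduces (b) to (a). ∎

### Proof of Theorem 8

*Proof:* By Proposition 4 and Lemma 7, we must show that distinct admissible $F=\{f_1,f_2\}$ and $G=\{g_1,g_2\}$ with $F(\mathbf a)=G(\mathbf a)$ for all $\mathbf a$ are twins. If a PBTN has only one function, we list that function twice. The set of values of two bits determines their sum, so

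$$f_1+f_2=g_1+g_2.\tag{2}$$

No $f_i$ equals any $g_j$, since cancellation in (2) would give $F=G$.

*Step 1: Signs.* Let $\ell\in LIT(F)$. By (1), switching $\ell$ from 0 to 1 at a suitable assignment raises one $f_i$, and by admissibility it does not lower the other. By (2) it raises some $g_j$, so $\ell\in LIT(G)$. Thus all literals lie in $LIT(G)$, which contains no complementary pair. After complementing variables, we may assume that they are all positive.

*Step 2: The extremal choice.* Let $t$ be the least of the four thresholds. Among the functions with threshold $t$, choose one with the most variables. By symmetry we may call it $f_1$. Put $A=LIT(f_1)$ and $B_j=LIT(g_j)$.

For $j=1,2$ there is a $u_j\in A$ such that $g_j$ vanishes on every $t$-element set containing $u_j$. Indeed, if $\theta(g_j)>t$, any element of $A$ will do. If $\theta(g_j)=t$, then $|B_j|\le|A|$ and $B_j\ne A$, and we take $u_j\in A-B_j$.

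No $t$-element subset of $A$ contains both $u_1$ and $u_2$, because on such a set the left side of (2) would be positive and the right side zero. Since $1\le t\le|A|$, this forces $t=1$ and $u_1\ne u_2$.

*Step 3: Three evaluations.* The four functions take the following values.

| $X$ | $f_1$ | $f_2$ | $g_1$ | $g_2$ |
|---|---|---|---|---|
| $\{u_1\}$ | 1 | 0 | 0 | 1 |
| $\{u_2\}$ | 1 | 0 | 1 | 0 |
| $\{u_1,u_2\}$ | 1 | 1 | 1 | 1 |

At $\{u_j\}$, Step 2 gives $f_1=1$ and $g_j=0$, and (2) forces the other two entries. In the last row, monotonicity gives $f_1=g_1=g_2=1$, and (2) gives $f_2=1$.

The table shows that $\theta(g_1)=\theta(g_2)=1$. It also shows that $\{u_1,u_2\}$ is a minimal true set of $f_2$, so $\theta(f_2)=2$. On singletons, (2) therefore says that $A$ is the disjoint union of $B_1$ and $B_2$. Hence

$$f_1=g_1\vee g_2,\qquad f_2=g_1+g_2-f_1=g_1\wedge g_2 .$$

The minimal true sets of $f_2$ are thus the pairs with one element in $B_1$ and one in $B_2$, and so $LIT(f_2)=B_1\cup B_2$. But *every* two-element subset of $LIT(f_2)$ is a minimal true set, so neither $B_j$ contains two elements. Consequently $g_1$ and $g_2$ are two different variables, and $f_1$ and $f_2$ are their OR and their AND. That is, $F$ and $G$ are twins. ∎

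### Remark on Theorem 8

*Remark 10:* The theorem remains true if constant functions are allowed. Give them no literals, and set $\theta(1)=0$ and $\theta(0)=\infty$. Step 1 is unchanged. In Step 2, $t$ is finite because the four functions are not all equal. Also $t\ne0$: if $f_1\equiv1$, then (2) gives $g_j(\emptyset)=1$ for some $j$, so $g_j\equiv1\equiv f_1$, which was excluded. The rest of the proof applies word for word.
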